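\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Singular parts and densities of exponential dispersion models with a logarithmic L\'{e}vy tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(\mu_t)_{t>0}$ be the convolution powers of an infinitely divisible probability on $\mathbb{R}$ with L\'{e}vy measure $\nu$. We determine all the ways in which the mass of the singular part of $\mu_t$ can depend on the dispersion parameter $t$: a function $\sigma$ with values in $[0,1]$ occurs if and only if $\sigma(t)^{1/t}$ is nonincreasing. The decomposition of $\mu_t$ by Hausdorff dimension is characterized at the same time. Every admissible evolution is realized by a driftless law on $[0,\infty)$ with $\nu((x,\infty))\sim-\ell\log x$ at zero, which is the condition for the Pareto limit of Bar-Lev and Letac. We then find the exact range of $t$ in which a remainder estimate forces a density. All driftless laws on $[0,\infty)$ with $\nu((x,\infty))=-\ell\log x+b+O(|\log x|^{-\kappa})$, where $\ell,\kappa>0$, have an absolutely continuous $\mu_t$ if and only if $\ell t>\max\{1/(\kappa+1),1/(2\kappa)\}$. The L\'{e}vy measure may be purely atomic. Some examples are given.
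\end{abstract}

\section{Introduction}

Let $\mu$ be an infinitely divisible probability on $[0,\infty)$ with no drift and an unbounded L\'{e}vy measure $\nu$, and put $G(x)=\nu((x,\infty))$. Let $Y_t$ have the distribution $\mu_t$, the $t$-th convolution power of $\mu$. The exponential tilts of the $\mu_t$ form the exponential dispersion model (EDM) generated by $\mu$. Bar-Lev and Letac (2010) proved that if
\begin{equation}
G(x)\sim-\ell\log x\qquad(x\to0) \label{tail}
\end{equation}
for some $\ell>0$, then $Y_t^{-t}$ converges in distribution, as $t\to0$, to the Pareto law with density $\ell u^{-\ell-1}$ on $(1,\infty)$. Bar-Lev, L\"{o}pker and Stadje (2012) proved the converse, and Maller and Schindler (2019) obtained functional versions.

An EDM is used through its likelihood, and the note of Bar-Lev and Letac ends with a look at the density of $Y_t^{-t}$ in one example. These limit theorems do not say whether a density exists, and in general the answer depends on $t$. Tucker (1965) and Rubin (1967) found semigroups which are singular before a critical time and absolutely continuous after it, and Rubin also described semigroups with a prescribed increasing dimension. Watanabe (2000) and Lindner and Sato (2009) studied such transitions for semi-selfdecomposable laws, where they depend on the arithmetic of the span. Accounts of this time evolution are given by Sato (1999, Section 27) and Watanabe (2001). If $\nu$ is atomic, each $\mu_t$ is of pure type (Hartman and Wintner, 1942). For other $\nu$ a singular part and a density can coexist.

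This leaves two questions. Which evolutions in $t$ are possible at all? And how accurately must one know $G$ in order to be sure of a density?

Theorem 1 answers the first question for all infinitely divisible laws on $\mathbb{R}$. If $\sigma(t)$ is the mass of the singular part of $\mu_t$, then
\[
t\mapsto\sigma(t)^{1/t}\ \text{ is nonincreasing,}
\]
and there is no other restriction, not even one-sided continuity. This is the ``increasing failure rate average'' condition of Birnbaum, Esary and Marshall (1966). The theorem describes in the same way the mass carried by sets of each Hausdorff dimension, and it shows that every admissible evolution occurs under (\ref{tail}), for each $\ell$. The evolutions of Tucker and Rubin are those in which the masses equal $0$ or $1$.

Theorem 2 answers the second question for remainders which are powers of $|\log x|$. Suppose that, for some $\kappa>0$ and some real $b$,
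\begin{equation}
G(x)=-\ell\log x+b+O(|\log x|^{-\kappa})\qquad(x\to0). \label{rem}
\end{equation}
Then $\mu_t$ has a density whenever
\begin{equation}
\ell t>\max\left\{\frac{1}{\kappa+1},\frac{1}{2\kappa}\right\}, \label{crit}
\end{equation}
and there is a model satisfying (\ref{rem}) which is singular for every other $t$. The usual criteria do not reach this range. That of Hartman and Wintner (1942) needs a power decay of the characteristic function, while (\ref{rem}) guarantees only a logarithmic one. That of Kallenberg (1981) needs $x^{-2}\int_0^xy^2\nu(dy)$ to tend to infinity at zero, while here it is bounded.

Section 2 fixes the notation, then states and proves the two theorems. Section 3 illustrates them.

\section{Preliminaries and the main results}

As in Bar-Lev and Letac (2010), we call $\mu$ \emph{of type 1} if its Laplace transform is
\[
L(\theta)=\exp\left(-\int_0^\infty(1-e^{-\theta x})\nu(dx)\right),\qquad\theta\geq0,
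\]
where $\nu$ is unbounded and $\int\min(1,x)\nu(dx)<\infty$. Then $Y_t$ is the sum of the points, called \emph{jumps}, of a Poisson process with intensity $t\nu$, and $\mu_t$ has no atoms. For $\theta_0\geq0$ the distribution $EDM(\theta_0,t)$ is $L(\theta_0)^{-t}e^{-\theta_0x}\mu_t(dx)$. It has the same null sets as $\mu_t$, so absolute continuity and singularity do not depend on $\theta_0$.

For $0\leq\alpha<1$ let $\mathcal{N}_\alpha$ be the class of Borel subsets of $\mathbb{R}$ of Hausdorff dimension at most $\alpha$. Let $\mathcal{N}_1$ be the class of Borel sets of Lebesgue measure zero. The \emph{profile} of an infinitely divisible probability $\mu$ on $\mathbb{R}$ is
\[
\sigma(t,\alpha)=\sup\{\mu_t(A):A\in\mathcal{N}_\alpha\},\qquad t>0,\ 0\leq\alpha\leq1 .
\]
Thus $\sigma(t,1)$ is the mass of the singular part of $\mu_t$.

We shall use the inequality of Loomis and Whitney (1949) in the form given by Finner (1992). If $X_1,\dots,X_n$ are independent, $n\geq2$, and each event $B_i$ is determined by $(X_j)_{j\neq i}$, then
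\begin{equation}
P(B_1\cap\dots\cap B_n)^{n-1}\leq P(B_1)\cdots P(B_n). \label{LW}
\end{equation}

\begin{theorem}
Let $\ell>0$ and let $\sigma:(0,\infty)\times[0,1]\to[0,1]$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma$ is the profile of an infinitely divisible probability on $\mathbb{R}$.
\item[(b)] For each $\alpha$, the function $t\mapsto\sigma(t,\alpha)^{1/t}$ is nonincreasing. For each $t$, the function $\alpha\mapsto\sigma(t,\alpha)$ is nondecreasing and right continuous.
\item[(c)] $\sigma$ is the profile of a probability of type 1 which satisfies (\ref{tail}).
\end{enumerate}
In particular, a function $\sigma:(0,\infty)\to[0,1]$ is the singular mass of some convolution semigroup on $\mathbb{R}$ if and only if $\sigma(t)^{1/t}$ is nonincreasing.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). The last assertion follows from the equivalence, since $\sigma(t,\alpha)$ may be taken independent of $\alpha$.

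\medskip
\emph{(a) implies (b).} Fix $\alpha$. The class $\mathcal{N}_\alpha$ is closed under countable unions. Hence the supremum defining $\sigma(t,\alpha)$ is attained at some set $A_t$, and $\mu_t(B\setminus A_t)=0$ for all $B\in\mathcal{N}_\alpha$. Let $s<t$ and let $X,X'$ be independent with laws $\mu_s,\mu_{t-s}$. Since $\mathcal{N}_\alpha$ is invariant under translations,
\begin{equation}
P(X+X'\in A_t,\ X\notin A_s)=\int\mu_s\big((A_t-x)\setminus A_s\big)\,\mu_{t-s}(dx)=0. \label{her}
\end{equation}
In particular $\sigma(t,\alpha)\leq\sigma(s,\alpha)$.

Now let $S=X_1+\dots+X_n$, where the $X_i$ are independent with law $\mu_u$. By (\ref{her}), the event $\{S\in A_{nu}\}$ is almost surely contained in each of the events $B_i=\{S-X_i\in A_{(n-1)u}\}$. So (\ref{LW}) gives
\begin{equation}
\sigma(nu,\alpha)^{1/n}\leq\sigma((n-1)u,\alpha)^{1/(n-1)}. \label{step}
\end{equation}
If $s<s'<t$ and $s'/t$ is rational, repeated use of (\ref{step}) gives
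\[
\sigma(t,\alpha)^{s'/t}\leq\sigma(s',\alpha)\leq\sigma(s,\alpha).
\]
Letting $s'\downarrow s$ proves the first part of (b).

Monotonicity in $\alpha$ is obvious. If $1>\alpha_n\downarrow\alpha$, the maximizing sets for the $\alpha_n$ decrease up to $\mu_t$-null sets, and their intersection lies in $\mathcal{N}_\alpha$. This gives right continuity.

\medskip
\emph{(b) implies (c).} In the spirit of the examples of Tucker and Rubin, we use jumps which randomize blocks of binary digits, and the Borel--Cantelli lemmas decide which blocks are missed. To obtain mixed types we add labelled jumps, each of which acts on infinitely many blocks. The smallest label present will determine the regularity. Put
\[
c(t,\alpha)=-t^{-1}\log\sigma(t,\alpha)\in[0,\infty].
\]
This is nondecreasing in $t$, and nonincreasing and right continuous in $\alpha$.

\smallskip
\emph{Step 1: the rates.} A \emph{rational pair} will mean a pair $(\beta,v)$ of rationals with $0<\beta\leq1$ and $v>0$. We construct rational pairs $(\beta_k,v_k)$ and numbers $w_k\geq0$, $k\geq1$, such that for every rational pair $(\beta,v)$ and every $t>0$,
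\begin{align}
\sum_{k:\ \beta_k=\beta,\ v_k=v}e^{-tw_k}&=\infty\quad\text{if }c(t,\beta)<v, \label{W1}\\
\sum_{k:\ \beta_k\leq\beta,\ v_k\leq v}e^{-tw_k}&<\infty\quad\text{if }c(t,\beta)>v. \label{W2}
\end{align}

Let $\{t_1,t_2,\dots\}$ consist of the positive rationals and of the discontinuities of the monotone functions $t\mapsto\sigma(t,\beta)^{1/t}$ with $\beta$ rational. Enumerate the rational pairs. For the $j$-th pair $(\beta,v)$, the set $J=\{t:c(t,\beta)<v\}$ is of the form $\emptyset$, $(0,u)$, $(0,u]$ or $(0,\infty)$. In these four cases put, for $i\geq3$,
\[
w^{(i)}=i,\qquad w^{(i)}=u^{-1}\log(i\log^2i),\qquad w^{(i)}=u^{-1}\log i,\qquad w^{(i)}=0 .
\]
Then $\sum_ie^{-tw^{(i)}}$ diverges exactly when $t\in J$. Delete finitely many terms so that the sum is at most $2^{-j}$ at those of $t_1,\dots,t_j$ which are not in $J$. Let $(\beta_k,v_k,w_k)$ enumerate, with multiplicities, the triples $(\beta,v,w^{(i)})$ which remain, over all pairs. Then (\ref{W1}) holds, and
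\begin{equation}
\sum_{k:\ c(t_n,\beta_k)\geq v_k}e^{-t_nw_k}<\infty\qquad\text{for every }n. \label{W3}
\end{equation}
If $c(t,\beta)>v$, there is a $t_n\leq t$ with $c(t_n,\beta)>v$: take $t$ itself if it is a discontinuity, and a nearby rational otherwise. Every $k$ occurring in (\ref{W2}) satisfies $c(t_n,\beta_k)\geq c(t_n,\beta)>v\geq v_k$. So (\ref{W2}) follows from (\ref{W3}).

\smallskip
\emph{Step 2: the L\'{e}vy measure.} Put $H_k=\sum_{j\leq k}(j+v_j+w_j)$. By taking each $N_k$ large in turn, choose integers $0=N_0<M_1<N_1<M_2<\cdots$ with
\[
M_k=\lfloor\beta_kN_k-N_k^{3/4}\rfloor,\qquad N_k\geq H_{k+1}^2,\qquad N_k\geq kN_{k-1}.
\]
Then $\sum1/N_k<\infty$ and $(M_k-N_{k-1})/N_k-\beta_k\to0$. Divide the positive integers into the \emph{blocks} $F_k=(N_{k-1},M_k]$ and $T_k=(M_k,N_k]$. For $v>0$ let $T(v)$ be the union of the $T_k$ with $v_k>v$. For a set $B$ of positive integers let $\rho_B$ be the law of $\sum_{n\in B}\epsilon_n2^{-n}$, where the digits $\epsilon_n$ are independent and uniform on $\{0,1\}$. Define on $(0,\infty)$ the measure $\nu=\nu_0+\nu_1$, where
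\[
\nu_0=\ell\log2\sum_{j\geq1}(2j-1)\delta_{2^{-j^2}},\qquad
\nu_1=\sum_{k\geq1}\big(k\rho_{F_k}+w_k\rho_{T_k}\big)+\int_0^\infty\rho_{T(v)}\,dv .
\]
Both measures live on $(0,1]$, and $\nu_0((x,\infty))\sim-\ell\log x$. If $k\geq1$ and $2^{-N_{k+1}}\leq x\leq2^{-N_k}$, then
\[
\nu_1((x,\infty))\leq H_{k+1}\leq N_k^{1/2}\leq(\log_2(1/x))^{1/2}.
\]
So $\nu$ defines a probability of type 1 satisfying (\ref{tail}).

Fix $t$. We realize $Y_t$ as the sum of the following independent terms:
\begin{itemize}
\item $Z=\sum_jP_j2^{-j^2}$, with $P_j$ Poisson of mean $t\ell(2j-1)\log2$;
\item for each $k$, a Poisson number of mean $tk$ of jumps with law $\rho_{F_k}$, and a Poisson number $Q_k$ of mean $tw_k$ of jumps with law $\rho_{T_k}$;
\item one jump with law $\rho_{T(v)}$ for each point $v$ of a Poisson process of rate $t$ on $(0,\infty)$.
\end{itemize}
Jumps equal to zero are kept in this list. Let $V$ be the smallest point of the last process, so that
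\begin{equation}
P(V>c(t,\alpha))=\sigma(t,\alpha),\qquad P(V=c(t,\alpha))=0. \label{V}
\end{equation}
A jump with law $\rho_B$ is said to \emph{use} the positions in $B$, and a block is \emph{vacant} if no jump uses it. Almost surely only finitely many $F_k$ are vacant. The block $T_k$ is vacant exactly when $Q_k=0$ and $v_k\leq V$.

\smallskip
\emph{Step 3: $P(Y_t\in A,\ V<c(t,\alpha))=0$ for every $A\in\mathcal{N}_\alpha$.} Condition on the Poisson numbers and the Poisson process, and let $B$ be the union of the blocks which are not vacant. For each $n\in B$ select the digit at position $n$ of one jump which uses $n$. Given all the other digits, the law of $Y_t$ is a translate of $\rho_B$. So it is enough to show that $\rho_B$ vanishes on $\mathcal{N}_\alpha$, almost surely on $\{V<c(t,\alpha)\}$.

On this event there is a rational pair with $V<v<c(t,\beta)$, where $\beta=1$ if $\alpha=1$, and $\beta>\alpha$ if $\alpha<1$. The latter choice is possible by right continuity. By (\ref{W2}) and the first Borel--Cantelli lemma, applied to all rational pairs at once, only finitely many vacant $T_k$ have $\beta_k\leq\beta$. If $\alpha=1$, the complement of $B$ is therefore finite, and $\rho_B$ is absolutely continuous.

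If $\alpha<1$, consider $r(n)=|B\cap[1,n]|/n$. This ratio is nonincreasing along vacant blocks and nondecreasing along the others. At the end of a vacant $T_k$ with $k$ large, it is at least $(M_k-N_{k-1})/N_k\geq\beta-o(1)$. Hence $\liminf r(n)\geq\beta$. An interval of length $2^{-n}$ has $\rho_B$-measure at most $3\cdot2^{-nr(n)}$. So $\rho_B$ vanishes on every set of Hausdorff dimension less than $\beta$.

\smallskip
\emph{Step 4: there is an $A\in\mathcal{N}_\alpha$ such that $Y_t\in A$ almost surely on $\{V>c(t,\alpha)\}$.} Let $R_k$ be the part of $Y_t$ which comes from the digits at positions $n>N_k$ and from the terms of $Z$ with $j^2>N_k$. A position $n\in(N_{j-1},N_j]$, $j\geq2$, is used on average by at most $tH_j\leq tn$ jumps. Therefore $E(R_k)=O(N_k2^{-N_k})$. Also $E(\sum_{j^2\leq N_k}P_j)=O(N_k)$. By Markov's inequality and $\sum1/N_k<\infty$, almost surely for all large $k$,
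\[
R_k\leq N_k^22^{-N_k},\qquad\sum_{j^2\leq N_k}P_j\leq N_k^2,\qquad Y_t\leq N_k .
\]
If in addition $T_k$ is vacant, then $Y_t$ belongs to the union $E_k$ of the intervals $[y,y+N_k^22^{-N_k}]$ with
\[
y=i2^{-M_k}+\sum_{j^2\leq N_k}p_j2^{-j^2},\qquad0\leq i\leq N_k2^{M_k},\quad0\leq p_j\leq N_k^2,
\]
where $i$ and the $p_j$ are integers. The sum of the $\beta_k$-th powers of the lengths of these intervals is at most
\[
(N_k2^{M_k}+1)(N_k^2+1)^{\sqrt{N_k}}N_k^22^{-\beta_kN_k}\leq2^{-N_k^{3/4}+O(\sqrt{N_k}\log N_k)},
\]
which is summable in $k$. Let $E^{(\beta)}$ be the set of points lying in infinitely many $E_k$ with $\beta_k=\beta$. Its $\beta$-dimensional Hausdorff measure is zero. Hence the intersection $A$ of the $E^{(\beta)}$ over all rational $\beta\in(0,1]$ with $\beta\geq\alpha$ belongs to $\mathcal{N}_\alpha$.

If $V>c(t,\alpha)$, choose a rational $v$ with $c(t,\alpha)<v<V$. Then $c(t,\beta)<v$ for each of these $\beta$. By (\ref{W1}) and the second Borel--Cantelli lemma, infinitely many $k$ have $(\beta_k,v_k)=(\beta,v)$ and $Q_k=0$. For these $k$ the block $T_k$ is vacant. So $Y_t\in A$.

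Steps 3 and 4, together with (\ref{V}), show that the profile is $\sigma$.
\end{proof}

\begin{remark}
The proof of (\ref{step}) uses only integer convolution powers. So a sequence $(s_n)$ in $[0,1]$ is the sequence of singular masses of $\mu^{\ast n}$, for some probability $\mu$ on $\mathbb{R}$, if and only if $s_n^{1/n}$ is nonincreasing. For the converse take $\sigma(t,\alpha)=s_{\lceil t\rceil}^{t/\lceil t\rceil}$.
\end{remark}

\begin{remark}
Under (\ref{tail}), either every $\mu_t$ has a density, or $\sigma(t,1)\geq e^{-ct}$ for some finite $c$ and all small $t$. In the second case the total variation distance between the law of $Y_t^{-t}$ and its Pareto limit is $1-O(t)$.
\end{remark}

By Theorem 1, condition (\ref{tail}) puts no restriction on the profile. We now turn to the stronger condition (\ref{rem}).

\begin{theorem}
Let $\ell>0$ and $\kappa>0$.
\begin{enumerate}
\item[(i)] Let $\mu$ be of type 1 and satisfy (\ref{rem}), and let $t$ satisfy (\ref{crit}). Then $EDM(\theta_0,t)$ has a density for every $\theta_0\geq0$. This density belongs to $\mathrm{L}^p(\mathbb{R})$ for every $p\in[1,2]$ with $1-1/p<\ell t$.
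\item[(ii)] There is a $\mu$ of type 1 satisfying (\ref{rem}), with an atomic L\'{e}vy measure, such that $EDM(\theta_0,t)$ is singular for every $\theta_0\geq0$ and every $t>0$ which does not satisfy (\ref{crit}).
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to take $\theta_0=0$. Write $a=\ell t$, $h_n=\lfloor\kappa\log_2n\rfloor$ and $\hat f(\xi)=\int e^{2\pi i\xi x}f(dx)$. The letter $C$ denotes constants which depend only on $\nu,\kappa,t$ and the exponent $p$ below.

We measure the oscillation of $\mu_t$ at each dyadic scale, and we collect a gain from many independent terms at that scale. This strategy was used for Bernoulli convolutions by Varj\'{u} (2019) and Kittle (2021). Here the Poisson structure gives the exact order of the gain, and an induction on scales in $\mathrm{L}^p$ turns it into the sharp threshold.

Take a Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ outside $(-2,2)$. Put
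\[
\phi_n(x)=2^n\phi(2^nx),\qquad\psi_n=\phi_n-\phi_{n-1},\qquad\chi_n=\phi_{n+1}-\phi_{n-2}.
\]
Then $\hat\psi_n$ is supported in $\Gamma_n=\{2^{n-1}\leq|\xi|\leq2^{n+1}\}$, where $\hat\chi_n=\hat\phi_{n+1}=1$. Thus $\psi_n=\psi_n\ast\chi_n=\psi_n\ast\phi_{n+1}$.

\smallskip
\emph{Step 1: one scale.} Let $n$ be large and let $n-h_n\leq m\leq m'\leq n$ be integers. Let $\nu_I$ be the restriction of $\nu$ to $I=(x_1,x_2]=(2^{-m'},2^{-m}]$. We claim that
\begin{equation}
t\nu(I)=a(m'-m)\log2+O(1),\qquad\sup_{\Gamma_n}|\hat\nu_I|\leq\|\nu_I\ast\chi_n\|_1\leq C. \label{one}
\end{equation}
Put $R(x)=G(x)+\ell\log x-b$. The first claim holds because $R$ is bounded on $(0,1]$. For the second we have, in the sense of distributions,
\[
\nu_I=\ell x^{-1}\mathbf{1}_I-(R\mathbf{1}_I)'+R(x_1)\delta_{x_1}-R(x_2)\delta_{x_2}.
\]
The first term is a function of total variation at most $2\ell2^n$, and $\chi_n$ is the derivative of a function of $\mathrm{L}^1$ norm $C2^{-n}$. So this term contributes $O(1)$ to $\|\nu_I\ast\chi_n\|_1$. By (\ref{rem}) the second term contributes at most
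\[
\|R\mathbf{1}_I\|_1\|\chi_n'\|_1\leq C2^{-m}m^{-\kappa}2^n\leq C2^{h_n}n^{-\kappa}\leq C.
\]
The two point masses also contribute $O(1)$. This proves (\ref{one}).

Let $\lambda_{m,m'}$ be the law of the sum of the jumps which lie in $I$. Since
\[
\lambda_{m,m'}\ast\psi_n=e^{-t\nu(I)}\sum_{j\geq0}\frac{t^j}{j!}(\nu_I\ast\chi_n)^{\ast j}\ast\psi_n,
\]
we obtain
\begin{equation}
\|\lambda_{m,m'}\ast\psi_n\|_1\leq C2^{-a(m'-m)}. \label{gain}
\end{equation}

\smallskip
\emph{Step 2: two general inequalities.} Let $1<p\leq2$ and $q=1-1/p$. For every probability $\lambda$ and all integers $K\geq0$ and $n\geq n_0$,
\begin{align}
\|\lambda\ast\phi_{n+1}\|_p&\leq C2^{qK}\|\lambda\ast\phi_{n-K}\|_p, \label{pos}\\
\|\lambda\ast\phi_n\|_p&\leq\|\phi_{n_0}\|_p+C\Big(\sum_{n_0<j\leq n}\|\lambda\ast\psi_j\|_p^p\Big)^{1/p}. \label{orth}
\end{align}

For (\ref{pos}) we check that $\|\lambda\ast\phi_n\|_p$ is comparable to $2^{qn}(\sum_J\lambda(J)^p)^{1/p}$, where $J$ runs over the dyadic intervals of length $2^{-n}$. The upper bound follows from the rapid decay of $\phi$ and Young's inequality on $\mathbb{Z}$. For the lower bound let $\omega(x)=x^{-2}\sin^2(\pi x/2)$ and $\omega_n(x)=2^n\omega(2^nx)$. Since $\omega\geq\mathbf{1}_{[-1,1]}$, we have $\lambda\ast\omega_n\geq2^n\lambda(J)$ on $J$. Since $\hat\omega$ is supported in $[-1,1]$, we have $\lambda\ast\omega_n=\lambda\ast\phi_n\ast\omega_n$, and the lower bound follows. Now (\ref{pos}) holds because $\sum_J\lambda(J)^p$ is nonincreasing in $n$.

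For (\ref{orth}), consider the map $(f_j)\mapsto\sum\chi_j\ast f_j$. It is bounded from $l^1(\mathrm{L}^1)$ to $\mathrm{L}^1$. It is bounded from $l^2(\mathrm{L}^2)$ to $\mathrm{L}^2$ because the supports of the $\hat\chi_j$ have bounded overlap. By the Riesz--Thorin theorem it is bounded from $l^p(\mathrm{L}^p)$ to $\mathrm{L}^p$. Apply it to $f_j=\lambda\ast\psi_j$.

\smallskip
\emph{Step 3: proof of (i).} Choose $p\in(1,2]$ with
\begin{equation}
q<a\qquad\text{and}\qquad\kappa ap>1. \label{choice}
\end{equation}
If $a>1/2$, then $p=2$ will do, since $a>1/(2\kappa)$. If $a\leq1/2$, then every $p$ slightly smaller than $1/(1-a)$ will do, since $a>1/(\kappa+1)$. It suffices to prove that $\mu_t$ has a density in $\mathrm{L}^p$ for these $p$. The smaller exponents then follow from H\"{o}lder's inequality.

Let $\lambda_m$ be the law of the sum of the jumps larger than $2^{-m}$, with $\lambda_\infty=\mu_t$, and put
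\[
u_j=\|\lambda_{j-h_j}\ast\phi_{j+1}\|_p<\infty .
\]
For $j-h_j\leq m\leq\infty$, the law $\lambda_m$ is the convolution of $\lambda_{j-h_j}$, of $\lambda_{j-h_j,\min(m,j)}$ and of a third probability. So for large $j$, (\ref{gain}) and Young's inequality give
\begin{equation}
\|\lambda_m\ast\psi_j\|_p\leq C2^{-a(\min(m,j)-j+h_j)}u_j. \label{star}
\end{equation}

We show that $(u_n)$ is bounded. Let $K\geq1$, let $n_0$ be large, let $n>n_0+K$, and put $m=n-h_n$. Consider $j$ with $n_0<j\leq n-K$. If $j\leq m$, the right side of (\ref{star}) is at most $Cj^{-\kappa a}u_j$. If $j>m$, then $h_n-h_j\leq1$ because $n$ is large, and so $m-j+h_j\geq n-j-1\geq0$. In both cases (\ref{star}) applies and gives
\[
\|\lambda_m\ast\psi_j\|_p\leq C\big(j^{-\kappa a}+2^{-a(n-j)}\big)u_j .
\]
Apply (\ref{pos}) to $\lambda_m$, and then (\ref{orth}) with $n-K$ in place of $n$. We get
\[
u_n\leq C2^{qK}\left(\|\phi_{n_0}\|_p+\Big[\Big(\sum_{j>n_0}j^{-\kappa ap}\Big)^{1/p}+2^{-aK}\Big]\max_{n_0<j<n}u_j\right),
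\]
where $C$ does not depend on $K$, $n_0$ or $n$. By (\ref{choice}) we can first choose $K$ with $C2^{(q-a)K}\leq1/4$, and then $n_0$ with $C2^{qK}(\sum_{j>n_0}j^{-\kappa ap})^{1/p}\leq1/4$. For $n>n_0+K$ we then have $u_n\leq C'+\frac12\max_{n_0<j<n}u_j$, with $C'$ independent of $n$. So $(u_n)$ is bounded.

Now (\ref{star}) with $m=\infty$ gives $\|\mu_t\ast\psi_j\|_p=O(j^{-\kappa a})$. By (\ref{orth}) and (\ref{choice}), the functions $\mu_t\ast\phi_n$ are bounded in $\mathrm{L}^p$. They converge to $\mu_t$ as distributions and $p>1$, so $\mu_t$ has a density in $\mathrm{L}^p$.

\smallskip
\emph{Step 4: the model for (ii).} For $m\geq1$ call $[2^{-m},2^{-m+1})$ the $m$-th \emph{octave}, and put $d_m=m+h_m$. Round each point of the $m$-th octave down to a multiple of $2^{-d_m}$. Let $\nu$ be the image of $\ell x^{-1}\mathbf{1}_{(0,1)}(x)dx$ under this rounding. For $x$ in the $m$-th octave we have $G(x)=-\ell\log x+O(2^{-h_m})$, so (\ref{rem}) holds. We shall use three properties of this model.
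\begin{itemize}
\item The octaves are independent, and each contains no jump with probability $2^{-a}$.
\item The sum of the jumps in the first $m$ octaves is a multiple of $2^{-d_m}$.
\item The sum $U_m$ of the remaining jumps satisfies $E(U_m)\leq a2^{-m}$.
\end{itemize}
The singular mass is nonincreasing in $t$. So it is enough to prove singularity for $a=1/(\kappa+1)$ and for $a=1/(2\kappa)$.

\smallskip
\emph{Step 5: the case $a=1/(\kappa+1)$.} For $m\geq3$ put
\[
y_m=\lceil\log_2(m(\log m)^{1/a})\rceil,\qquad r_m=h_m+y_m .
\]
Then $\sum2^{-y_m}<\infty$ since $a<1$, while $2^{-ar_m}$ is comparable to $1/(m\log m)$. Let $A_m$ be the event that octave $m$ contains a jump and the next $r_m$ octaves contain none. Then $\sum P(A_m)=\infty$, and any two of these events are disjoint or independent. The second Borel--Cantelli lemma remains true when $P(A_m\cap A_j)\leq P(A_m)P(A_j)$ for all $m\neq j$ (Erd\H{o}s and R\'{e}nyi, 1959). So almost surely infinitely many $A_m$ occur.

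The event $B_m=\{U_{m+r_m}\leq2a2^{-m-r_m}\}$ has probability at least $1/2$ and is independent of $(A_j)_{j\leq m}$. Considering the first $m\geq m_0$ for which $A_m$ occurs, we get $P(\bigcup_{m\geq m_0}A_m\cap B_m)\geq1/2$ for every $m_0$. On $A_m\cap B_m$ the fractional part of $2^{d_m}Y_t$ is at most $2a2^{-y_m}$. Thus $\mu_t$ gives mass at least $1/2$ to the set of $x$ for which the fractional part of $2^{d_m}x$ is at most $2a2^{-y_m}$ infinitely often. This set has Lebesgue measure zero.

An infinitely divisible law with no Gaussian part and an unbounded atomic L\'{e}vy measure is either absolutely continuous or singular (Hartman and Wintner, 1942; see Sato, 1999, Section 27). Hence $\mu_t$ is singular.

\smallskip
\emph{Step 6: the case $a=1/(2\kappa)$.} We use the second moment argument known for Riesz products (Peyri\`{e}re, 1975). Put $\xi_m=2^{d_m}$, $W_m=e^{2\pi i\xi_mY_t}$ and $z_m=E(W_m)$. Recall that
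\[
-\log|\hat\mu_t(\xi)|=t\int(1-\cos2\pi\xi x)\,\nu(dx).
\]
Restricting the integral to $(2^{-n},2^{-n+h_n}]$ and using (\ref{one}), we get
\begin{equation}
|\hat\mu_t(\xi)|\leq Cn^{-1/2}\qquad(\xi\in\Gamma_n). \label{dec}
\end{equation}
For $\xi=\xi_m$ the interval $(2^{-m},1)$ contributes nothing to the integral, and $(0,2^{-d_m}]$ contributes $O(1)$. On the remaining interval we use (\ref{one}) with $n=m'=d_m$. We find $-\log|z_m|=ah_m\log2+O(1)$. So $|z_m|$ is comparable to $m^{-1/2}$, and
\[
s_N=\sum_{m\leq N}|z_m|^2\to\infty .
\]

For $j<m$ the covariance of $W_m$ and $W_j$ is $\gamma_{jm}=\hat\mu_t(\xi_m-\xi_j)-z_m\bar z_j$. It is $O(m^{-1/2})$ by (\ref{dec}). Also, $W_m$ is a function of $U_m$, so it is independent of $W_j'=e^{2\pi i\xi_j(Y_t-U_m)}$. This gives $|\gamma_{jm}|\leq2E|W_j-W_j'|\leq4\pi a2^{d_j-m}$. Together,
\[
|\gamma_{jm}|\leq C\min\{m^{-1/2},\,2^{h_j-(m-j)}\}\qquad(j<m).
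\]
Since $h_m=O(\log m)$, the absolute row sums of the covariance matrix of $(W_m)$ are bounded. Consider the function of period one
\[
f_N(x)=s_N^{-1}\sum_{m\leq N}\bar z_me^{2\pi i\xi_mx}.
\]
We have $E|f_N(Y_t)-1|^2\leq C/s_N$ and $\int_0^1|f_N(x)|^2dx=1/s_N$. Along a subsequence, therefore, $f_N\to1$ almost everywhere for $\mu_t$ and $f_N\to0$ almost everywhere for Lebesgue measure. So $\mu_t$ is singular.
\end{proof}

\begin{remark}
The condition $1-1/p<\ell t$ in (i) is necessary for each model satisfying (\ref{rem}). Indeed, the jumps not exceeding $x$ have a sum of mean $O(x)$. Hence $\mu_t([0,Cx])\geq\frac12e^{-tG(x)}\geq cx^{\ell t}$ for small $x$, with $c>0$. A density in $\mathrm{L}^p$ would give $\mu_t([0,Cx])=o(x^{1-1/p})$. By contrast, (\ref{crit}) is the exact condition for the class of models. An individual model, such as the gamma one, may have densities for smaller $t$.
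\end{remark}

\section{Examples}

\begin{example}
By Theorem 1, for each $\ell$ there are models satisfying (\ref{tail}) with singular mass $e^{-t^2}$, or with singular mass $\max(1-t,0)$. There is also one which is singular for $t<1$, absolutely continuous for $t>1$, and has any prescribed singular mass at $t=1$. On the other hand no convolution semigroup on $\mathbb{R}$ has singular mass $e^{-\lfloor t\rfloor}$, although this function satisfies the familiar necessary condition $\sigma(s+t)\leq\sigma(s)\sigma(t)$.
\end{example}

\begin{example}
Let $f:(0,\infty)\to[0,1]$ be nondecreasing. The profile $\sigma(t,\alpha)=\mathbf{1}_{\{\alpha\geq f(t)\}}$ gives singular laws $\mu_t$ of Hausdorff dimension $f(t)$, as in Rubin (1967), now under (\ref{tail}). The profile $\sigma(t,\alpha)=\alpha^t$ gives singular laws whose mass is spread over all dimensions $\alpha\in(0,1)$, with density $t\alpha^{t-1}$.
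\end{example}

\begin{example}
Let $Y_t=\sum_{n\geq1}x_nX_n$, where $x_n>0$ and the $X_n$ are independent Poisson variables with means $t/n$. The choice $x_n=1/n$ is the discrete example of Bar-Lev and Letac (2010). If $nx_n=1+O((\log n)^{-\kappa})$, then (\ref{rem}) holds with $\ell=1$. So $Y_t$ has a density under (\ref{crit}), whatever arithmetic relations the $x_n$ satisfy. If this estimate holds for every $\kappa$, then $Y_t$ has a density for every $t>0$.
\end{example}

\begin{example}
For $0<\beta<1$ let
\[
\nu=\sum_{n\geq1}\beta n^{\beta-1}\delta_{\exp(-n^\beta)} .
\]
Since $\sum_{n\leq N}\beta n^{\beta-1}=N^\beta+b+O(N^{\beta-1})$, condition (\ref{rem}) holds with $\ell=1$ and $\kappa=(1-\beta)/\beta$. There is thus a density for $t>\max\{\beta,\beta/(2-2\beta)\}$. For $\beta=1/2$ we have $Y_t=\sum e^{-\sqrt n}X_n$, with $X_n$ Poisson of mean $t/(2\sqrt n)$. By Theorem 2 and Remark 3, this variable has a square integrable density if and only if $t>1/2$.
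\end{example}

\end{document}
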